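# Approximation schemes for relaxed structural balance in incomplete signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed correlation clustering (RCC) problem asks for a partition of a signed digraph into at most $k$ clusters whose blocks are as close as possible to having one sign each. We determine how its approximability depends on the missing arcs. Suppose we are given an integer $h$ such that, for any two disjoint sets of $h$ vertices, some arc goes from the first to the second. For fixed $k$, fixed $\varepsilon>0$ and arc weights within a fixed ratio, we give a randomized $(1+\varepsilon)$-approximation algorithm whose running time is $2^{O(h)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, the exponent is optimal for every finite approximation ratio, already for $k=7$ and unit weights. The threshold for polynomial time on $n$ vertices is then $h=\Theta(\log n)$. In particular, almost every digraph admits a polynomial-time approximation scheme under all choices of signs. The algorithm also applies to the symmetric RCC problem and to every prespecified pattern of block signs.

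*Keywords:* Structural balance; Signed graph; Blockmodeling; Approximation scheme; Linear programming.

## 1. Introduction

Structural balance originates in the work of Heider [13]. Cartwright and Harary [5] and Davis [6] expressed it as a partition of a social group into factions, with positive relations inside factions and negative relations between them. Doreian and Mrvar [7] relaxed this model to accommodate processes such as mediation and internal hostility. In their version, each block of the partition may take either sign.

Figueiredo and Moura [9] formalized the resulting optimization problem as the relaxed correlation clustering (RCC) problem. They proved it NP-hard and gave its first integer programming formulation. The linear relaxation of that formulation was weak, and networks with about twenty actors remained unsolved for intermediate numbers of clusters. Their work leaves a basic question open: on which networks can relaxed imbalance be measured efficiently, with a guarantee?

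The guarantee should be multiplicative, since the networks of greatest interest are those close to balance. It should also allow missing arcs, since every benchmark network in [9] is incomplete. We show that the answer is governed by *holes*, that is, pairs of disjoint groups with no arc from the first to the second.

We obtain three results, for a fixed number of clusters and weights within a fixed ratio. First, if there is no hole with $h$ vertices on each side, then a randomized algorithm finds a $(1+\varepsilon)$-approximate partition in time $2^{O(h)}$ times a polynomial. No assumption is made on the signs or on the cluster sizes. Second, every hole can host a hard instance of proportional size. Under the randomized Exponential Time Hypothesis, the dependence on $h$ is therefore optimal. Third, on a random digraph of density $p$ whose signs are chosen afterwards by an adversary, the running time is $n^{O(1/p)}$. For polynomially small $p$, the exponent is optimal up to logarithmic factors under the same hypothesis.

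Section 2 defines the problems, reviews earlier work and states the main theorems. Section 3 presents the algorithm. Section 4 treats symmetric imbalance, mediation and random networks, and Section 5 lists open questions. The hardness proofs are in Appendix A.

## 2. Notation and problem definition

Let $D=(V,A,s)$ be a signed digraph without loops, where $V=[n]=\{1,\dots,n\}$. Arc weights are rational numbers in $[1,\rho]$, and $|D|$ denotes the length of the input. Let $w^+_{uv}$ be the weight of $(u,v)$ if it is a positive arc, and zero otherwise. Define $w^-_{uv}$ similarly, and put $w_{uv}=w^+_{uv}+w^-_{uv}$. For $S,T\subseteq V$, let $\Omega^\pm(S,T)=\sum_{u\in S,v\in T}w^\pm_{uv}$. The *relaxed imbalance* of a partition $P=\{S_1,\dots,S_l\}$ is

$$RI(P)=\sum_{1\le i,j\le l}\min\{\Omega^+(S_i,S_j),\Omega^-(S_i,S_j)\}.$$

**Problem 2.1 (RCC problem [9]).** Given $D$ and $k$, find a partition of $V$ into at most $k$ clusters that minimizes $RI$. The minimum is denoted by $\mathrm{RCC}(D,k)$.

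The problem has been approached by local search [7], branch-and-bound [4] and integer programming [9]. We know of no published approximation scheme for it.

An *image matrix* is a matrix $M\in\{+,-\}^{k\times k}$, and a *labeling* is a map $y:V\to[k]$. The ordered pair $(u,v)$ *costs* $w^-_{uv}$ if $M(y_u,y_v)=+$, and $w^+_{uv}$ otherwise. Let $F_M(y)$ be the total cost.

**Remark 2.2.** If $P$ is the partition defined by $y$, then $RI(P)=\min_M F_M(y)$.

**Problem 2.3 (Prespecified problem).** Given $D$ and $M$, find a labeling that minimizes $F_M$. Here we also allow both $w^+_{uv}$ and $w^-_{uv}$ to be positive, provided that $w_{uv}\in\{0\}\cup[1,\rho]$. The arcs are then the pairs with $w_{uv}>0$.

When $M$ is positive exactly on its diagonal, this is correlation clustering [3] with at most $k$ clusters. On complete graphs, Giotis and Guruswami [12] gave an approximation scheme for that case. Karpinski and Schudy [16] improved its running time to $n^2 2^{O(k^6/\varepsilon^2)}$. Their method requires a rigidity property that general image matrices lack, because two labels may differ only in their relation to a tiny cluster. Approximation schemes are also known for completely observed binary matrices whose rows and columns are labeled separately [2, 10], and for $k$-means with boundedly many missing entries per point [8].

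For correlation clustering with any number of clusters, Garvardt and Komusiewicz [11] obtain kernels from the structure of the missing pairs. Rao et al. [20] study approximation when pairs are missing at random.

A *hole of order $r$* is a pair $(S,T)$ of disjoint sets of $r$ vertices with no arc from $S$ to $T$. This is a directed form of the bipartite holes of [19]. Let $h(D)$ be the least $r\ge1$ for which $D$ has no hole of order $r$. Complete digraphs have $h(D)=1$. If the missing pairs form a $d$-degenerate graph, then $h(D)\le d+1$. Adding arcs never increases $h(D)$.

**Theorem 2.4.** *There is a randomized algorithm that, given an instance of Problem 2.1 or 2.3, an integer $h\ge h(D)$ and $0<\varepsilon\le1$, returns with probability at least $1/2$ a solution of value at most $1+\varepsilon$ times the optimum. Its running time is*

$$2^{O(\rho^3k^{16}\varepsilon^{-4}\,h)}\,|D|^{O(1)},$$

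*with absolute implied constants.*

The converse rests on the following reduction, proved in Appendix A.

**Lemma 2.5.** *Suppose we are given a digraph $D_0$, a hole of order $2e$ in $D_0$, and a graph $G$ with $e\ge1$ edges and no isolated vertices. In polynomial time, one can add arcs to $D_0$ and choose signs so that the resulting digraph $D$, with unit weights, satisfies $h(D)\le2e+1$, and $\mathrm{RCC}(D,7)=0$ if and only if $G$ is 3-colorable.*

We use the randomized Exponential Time Hypothesis (ETH) through the following consequence [14]: no bounded-error algorithm decides 3-colorability of graphs with $e$ edges and no isolated vertices in time $2^{o(e)}$.

**Theorem 2.6.** *Assume the randomized ETH. Consider randomized algorithms with any finite approximation ratio for the RCC problem with $k=7$ and unit weights.*

*(a) No such algorithm runs in time $2^{o(h)}n^{O(1)}$ when given $h\ge h(D)$.*

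*(b) Let $g(n)\le n/2$ be an integer function, computable in polynomial time, with $g(n)/\log n\to\infty$. No such algorithm runs in polynomial time on the digraphs with $h(D)\le g(n)$.*

*Proof.* An algorithm with a finite ratio must find a partition of imbalance zero when one exists. Apply Lemma 2.5 to the digraph with $n$ vertices and no arcs. For (a), take $n=4e$. For (b), take the least $n$ with $g(n)\ge2e+1$, so that $4e\le n\le2^{o(e)}$. In both cases we decide 3-colorability in time $2^{o(e)}$. $\square$

By contrast, for $g(n)=O(\log n)$, Theorem 2.4 gives a randomized polynomial-time approximation scheme for all fixed $k$ and $\rho$.

## 3. An approximation scheme based on linear programming

Fix $M$ and write $F=F_M$. Let $x$ be an optimal labeling. We may assume that $\rho$ and $1/\varepsilon$ are integers. We write $t_+=\max\{t,0\}$. The algorithm repeats the following improvement step.

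**Proposition 3.1.** *Given a labeling $z$ with $F(z)>0$, one can find, with probability at least $1/4$ and within the time bound of Theorem 2.4, a labeling $y$ with $F(y)\le F(x)+\varepsilon F(z)/4$.*

*Proof of Theorem 2.4.* Start from any labeling and always keep the best one found. If $F(z)>(1+\varepsilon)F(x)$, then $F(z)-F(x)>\varepsilon F(z)/2$, so a successful step halves this gap. The gap is initially at most $\rho n^2$, and it is a multiple of $1/Q$, where $Q$ is a common denominator of the weights. Thus polynomially many successful steps suffice, and polynomially many attempts provide them with probability at least $1/2$. For Problem 2.1, try all $2^{k^2}$ image matrices and use Remark 2.2. $\square$

We prove Proposition 3.1 in three parts. Section 3.1 shows that $x$ and $z$ can predict different signs only on blocks of limited size. Section 3.2 finds short lists of candidates for the vertices in these blocks. Section 3.3 chooses among the candidates by linear programming.

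Throughout, put

$$W=F(z),\qquad \eta=\varepsilon/40,\qquad \Lambda=1300\rho k^4,\qquad K=2\lceil3k\Lambda/\eta\rceil,$$

and let $m$ be the least power of two with $m\ge h\Lambda/\eta$. Note that $F(x)\le W$.

### 3.1. Comparing two labelings

A *type* is a pair in $[k]^2$. Under a labeling $y$, vertex $v$ has type $(z_v,y_v)$. Let $\tau_v=(z_v,x_v)$, and define

$$Z_c=\{v:z_v=c\},\qquad J_\alpha=\{v:\tau_v=\alpha\}.$$

For $\alpha=(c,a)$ and $\beta=(c',a')$, the ordered pair $(\alpha,\beta)$ is *conflicting* if $M(c,c')\ne M(a,a')$. Two types *clash* if they are conflicting in at least one order. Put

$$b_{uv}(\alpha,\beta)=w_{uv}\mathbf 1[(\alpha,\beta)\text{ conflicting}]+w_{vu}\mathbf 1[(\beta,\alpha)\text{ conflicting}].$$

Then $b_{uv}(\alpha,\beta)=b_{vu}(\beta,\alpha)\in\{0\}\cup[1,2\rho]$. If $(\tau_u,\tau_v)$ is conflicting, the costs of $(u,v)$ under $z$ and under $x$ add up to $w_{uv}$. Hence

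$$\sum_{u,v}b_{uv}(\tau_u,\tau_v)\le4W.\tag{1}$$

Let $e_v$ be the cost under $z$ of all ordered pairs containing $v$, so that $\sum_ve_v=2W$.

The next lemma is a form of the Kővári–Sós–Turán counting argument [18]. Its logarithmic factor is what lets us keep the exponent linear in $h$.

**Lemma 3.2.** *Let $S,T\subseteq V$, not necessarily disjoint, have at least $2h$ vertices each. If there are $d|S||T|$ arcs from $S$ to $T$, then*

$$d\ge\min\Big\{\frac18,\ \frac1{8h}\ln\frac{\max\{|S|,|T|\}}{4h}\Big\}.$$

*Proof.* Reversing all arcs if necessary, assume $|T|\ge|S|$. Assume also $d<1/8$. At least half of the vertices of $T$ have at most $2d|S|$ in-neighbors in $S$. A uniformly random $h$-subset $S'\subseteq S$ misses all in-neighbors of such a vertex with probability at least $(1-4d)^h\ge e^{-8dh}$. On the other hand, fewer than $h$ vertices outside $S'$ receive no arc from $S'$. Thus $\frac12|T|e^{-8dh}\le2h$. $\square$

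Let $n_\alpha$ be the least power of two with $n_\alpha\ge|J_\alpha|$, or zero if $J_\alpha=\emptyset$. The algorithm tries all possible values of these numbers. There are at most $(\log_2n+3)^{k^2}\le(k^2)!\,n^{O(1)}$ choices, and we analyze the correct one.

A type is *small* if $0<n_\alpha\le m$, and *large* if $n_\alpha>m$. Put $q_\alpha=1$ for small types and $q_\alpha=n_\alpha/m$ for large types. A large type is *tense* if it clashes with some large type, possibly itself, and *calm* otherwise.

**Lemma 3.3.** *If two large types $\alpha$ and $\beta$ clash, then*

$$n_\alpha n_\beta\le64W\qquad\text{or}\qquad n_\alpha n_\beta(1+\ln q_\beta)\le64hW.\tag{2}$$

*In particular, $n_\alpha n_\beta\le64hW$ and $m<n_\alpha\le W$.*

*Proof.* Consider the arcs between $J_\alpha$ and $J_\beta$ in a conflicting direction, and let $d$ be their density. There are at most $F(z)+F(x)\le2W$ such arcs, so $d\,n_\alpha n_\beta\le8W$. Both sets have more than $m$ vertices, and

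$$\ln\frac{|J_\beta|}{4h}\ge\ln\frac{q_\beta m}{8h}\ge1+\ln q_\beta.$$

Lemma 3.2 gives (2). The last assertion follows from $n_\beta>m\ge64h$. $\square$

### 3.2. Finding candidate sets

A *frame* consists of a set $X\subseteq V$ with prescribed labels and, for each large type $\alpha=(c,a)$, a candidate set $C_\alpha\subseteq Z_c\setminus X$. We require $|C_\alpha|\le2Kn_\alpha$ whenever $\alpha$ is tense. A labeling *fits* the frame if it has the prescribed labels on $X$ and gives every other vertex $v$ a large type $\alpha$ with $v\in C_\alpha$.

**Lemma 3.4.** *One can generate $2^{O(k^2Km\log 2k)}$ frames, in time polynomial in this number and $|D|$, so that with probability at least $1/2$ one of them is fitted by a labeling $x'$ with $F(x')\le F(x)+2\eta W$.*

We first describe a procedure that may ask questions about $x$. The answers will later be enumerated. As in cost-based sampling for $k$-means [15], the procedure inspects the vertices that are currently expensive.

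*State.* For each small or tense type $\alpha$, we keep a set $N_\alpha$ of inspected vertices and a set $R_\alpha\subseteq N_\alpha\cap J_\alpha$ of witnesses. If no large type has first coordinate $c$, we ask for the labels of all vertices of $Z_c$ and start with $N_\alpha=R_\alpha=J_\alpha$ for the types occurring there. This concerns at most $k^2m$ vertices in total. All other sets start empty.

Let $X$ be the union of the sets $R_\alpha$ over small types. For small or tense $\beta$, define

$$\hat L^\beta_u(\alpha)=q_\beta\sum_{v\in R_\beta}b_{uv}(\alpha,\beta),\qquad \hat L_u(\alpha)=\sum_\beta\hat L^\beta_u(\alpha).$$

*Scores.* Give each tense type the price $\pi_\alpha=256\rho k^2W/n_\alpha$, and each calm type the price $\pi_\alpha=0$. Process $V\setminus X$ in increasing order. Assign to $v$ a provisional type $\varphi_v$, chosen among the large types with first coordinate $z_v$, that minimizes

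$$\mu_v(\alpha)=e_v+\pi_\alpha+4\hat L_v(\alpha)+\sum_{u\notin X,\ u<v}b_{vu}(\alpha,\varphi_u).\tag{3}$$

The *score* of $v$ is $\mu_v=\mu_v(\varphi_v)$. Let $\Phi=\sum_{v\notin X}\mu_v$. All ties are broken by a fixed rule.

*Moves.* The *list* of a small or tense type $\alpha=(c,a)$ consists of $Z_c\setminus(N_\alpha\cup X)$ in nonincreasing order of score. Cut it into consecutive segments of $q_\alpha$ positions, the last of which may be only partly filled.

The move $(\alpha,\ell)$, with $\ell\ge1$, adds the first $\ell$ segments to $N_\alpha$. In each of these segments it chooses one of the $q_\alpha$ positions uniformly at random. If that position holds a vertex, it asks whether the vertex belongs to $J_\alpha$, and if so adds it to $R_\alpha$. After the move, $X$, the scores and the lists are recomputed.

A move is *useful* if its segments contain at least $\ell q_\alpha/K$ vertices of $J_\alpha$. The *correct run* receives true answers and makes the first available useful move until none remains.

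*Proof of Lemma 3.4.* In the correct run, $|N_\alpha|\le Kn_\alpha$, and at most $K|J_\alpha|/q_\alpha\le Km$ segments are inspected for each type. Draw $Km$ random positions for each type in advance, to be used in turn.

A run is then specified by the initial labels and, for each inspected segment, its type, the answer, and whether it ends a move. There are at most $k^{k^2m}(4k^2+1)^{k^2Km}$ specifications. We try them all and discard those that are inconsistent or do not produce a frame. It remains to analyze the final state of the correct run.

Call $v$ *settled* if $\tau_v$ is calm or $v\in N_{\tau_v}$. The settled vertices of small type are exactly those of $X$. For small or tense $\beta$, put

$$L^\beta_u(\alpha)=\sum_{v\in N_\beta\cap J_\beta}b_{uv}(\alpha,\beta),\qquad L_u(\alpha)=\sum_\beta L^\beta_u(\alpha).$$

For large $\alpha$, we have $L_u(\alpha)=\sum_{v\text{ settled}}b_{uv}(\alpha,\tau_v)$, since calm types contribute nothing. For small $\beta$, we have $L^\beta_u=\hat L^\beta_u$.

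*Step 1: the estimates are reliable.* Let $V^*$ consist of the vertices $u$ for which $\tau_u$ is not calm or $b_{uv}(\tau_u,\tau_v)>0$ for some $v$. This set does not depend on the random choices. If $u\notin V^*$, then $\mu_u(\tau_u)=e_u$. Tense types have positive price, so $\varphi_u$ can be tense only if $u\in V^*$. Moreover, if a tense type exists, then (1) and Lemma 3.3 give $|V^*|\le k^2W+4W\le5k^2W$.

For $u\in V^*$, define

$$\Delta_u=\sum_{\alpha,\beta}\Big(L^\beta_u(\alpha)-2\hat L^\beta_u(\alpha)-\frac{\pi_\alpha}{2k^2}\Big)_+,$$

where $\alpha$ and $\beta$ range over clashing tense types and $\alpha$ has first coordinate $z_u$. Put $\Delta_u=0$ outside $V^*$, and $\Delta=\sum_u\Delta_u$.

Fix one term of this sum. If $n_\alpha n_\beta\le64W$, then $L^\beta_u(\alpha)\le2\rho n_\beta\le\pi_\alpha/(2k^2)$, and the term vanishes. Otherwise the second alternative in (2) holds.

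For each segment inspected for $\beta$, let $\xi=b_{uv}(\alpha,\beta)/(2\rho)$ if the chosen position holds a vertex $v\in J_\beta$, and $\xi=0$ otherwise. Let $\bar\xi$ be its expectation given the past. Since $0\le\xi\le1$, the conditional expectation of $e^{-\xi}$ is at most $1-\bar\xi/2\le e^{-\bar\xi/2}$. The product of the factors $e^{\bar\xi/2-\xi}$ is therefore a supermartingale with boundedly many steps. As $L^\beta_u(\alpha)=2\rho q_\beta\sum\bar\xi$ and $\hat L^\beta_u(\alpha)=2\rho q_\beta\sum\xi$, we get

$$\mathbb E\exp\frac{L^\beta_u(\alpha)-2\hat L^\beta_u(\alpha)}{4\rho q_\beta}\le1.$$

Using $t_+\le e^t$ and (2), the expectation of our term is at most

$$4\rho q_\beta\exp\Big(-\frac{32mW}{n_\alpha n_\beta}\Big)\le4\rho q_\beta\exp\Big(-\frac m{2h}(1+\ln q_\beta)\Big)\le4\rho e^{-m/(2h)}.$$

Hence $\mathbb E\Delta\le20\rho k^5e^{-m/(2h)}W\le\eta W/4$.

Each vertex $v$ becomes a witness with probability at most $1/q_{\tau_v}$. By (1), $\mathbb E\sum_u\hat L_u(\tau_u)\le4W$. Markov's inequality now shows that, with probability at least $1/2$,

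$$\Delta\le\eta W\qquad\text{and}\qquad\sum_u\hat L_u(\tau_u)\le16W.\tag{4}$$

Assume (4) from now on. For every $u\notin X$,

$$L_u(\varphi_u)\le2\hat L_u(\varphi_u)+\tfrac12\pi_{\varphi_u}+\Delta_u\le\tfrac12\mu_u+\Delta_u.\tag{5}$$

If $\varphi_u$ is tense, this follows from the definition of $\Delta_u$. If it is calm, only small types contribute, and $L_u(\varphi_u)=\hat L_u(\varphi_u)$.

*Step 2: unsettled vertices contribute little.* Let $H_\alpha$ consist of the first $q_\alpha-1$ vertices of the list of $\alpha$, or of the whole list if it is shorter. Let $H$ be the set of unsettled vertices $v$ with $v\in H_{\tau_v}$, and let $U$ be the set of all other unsettled vertices. Every vertex of $H$ has a tense type.

Suppose that the $j$-th member of $J_\alpha$ in the list of $\alpha$ has position $i\ge q_\alpha$. The move $(\alpha,\lceil i/q_\alpha\rceil)$ is not useful, so $j<2i/K$. The score of this vertex is thus at most the average score in positions $(j-1)K/2+1,\dots,jK/2$. These intervals are disjoint, and each vertex lies in at most $k$ lists. Therefore

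$$\sum_{u\in U}\mu_u\le\frac{2k}K\Phi.\tag{6}$$

The set $H$ has fewer than $n_\beta/m$ vertices of each tense type $\beta$. By Lemma 3.3,

$$\sum_{u\notin X}\sum_{v\in H}b_{uv}(\varphi_u,\tau_v)\le\sum_{u:\ \varphi_u\text{ tense}}2\rho k^2\,\frac{64hW}{m\,n_{\varphi_u}}=\frac h{2m}\sum_{u\notin X}\pi_{\varphi_u}\le\frac h{2m}\Phi.\tag{7}$$

*Step 3: the total score is bounded.* If $v\notin X\cup U$, then $\tau_v$ is large, so $\mu_v\le\mu_v(\tau_v)$. We sum (3) over these vertices, with $\alpha=\tau_v$. The first three terms contribute at most $2W$, $256\rho k^4W$ and $64W$, respectively.

In the last term, the settled vertices $v$ contribute at most $\sum_{u\notin X}L_u(\varphi_u)\le\Phi/2+\Delta$, by (5). The contribution of $H$ is bounded by (7). Adding (6), we obtain

$$\Phi\le(67+256\rho k^4)W+\Big(\frac12+\frac h{2m}+\frac{2k}K\Big)\Phi.$$

The coefficient of $\Phi$ on the right is at most $3/4$. Hence $\Phi\le\Lambda W$.

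*Step 4: the frame.* Let $x'$ give each $u\in U$ the type $\varphi_u$ and agree with $x$ elsewhere. If $u$ and $v$ have types $\alpha$ and $\beta$, then $(u,v)$ and $(v,u)$ together cost at most their cost under $z$ plus $b_{uv}(\alpha,\beta)$. Apply this bound to the pairs meeting $U$.

Their costs under $z$, together with the terms $b_{uv}$ inside $U$, total at most $\sum_{u\in U}\mu_u$, by (3). The terms between $U$ and the settled vertices are bounded by (5), and those between $U$ and $H$ by (7). Thus

$$F(x')\le F(x)+\frac32\sum_{u\in U}\mu_u+\Delta+\frac h{2m}\Phi\le F(x)+\Big(\frac{3k}K+\frac h{2m}\Big)\Lambda W+\eta W\le F(x)+2\eta W.$$

The labels on $X$ are known from the answers. For calm $\alpha=(c,a)$, take $C_\alpha=Z_c\setminus X$. For tense $\alpha$, take

$$C_\alpha=\big(N_\alpha\cup H_\alpha\cup\{v:\varphi_v=\alpha\}\big)\setminus X.$$

These sets are computable from the run, and $x'$ fits them. At most $\Phi/\pi_\alpha\le6k^2n_\alpha$ vertices have a given tense provisional type $\alpha$. Consequently $|C_\alpha|\le(K+1+6k^2)n_\alpha\le2Kn_\alpha$. $\square$

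### 3.3. The linear programming formulation

We use the sampling and linearization method of Arora, Karger and Karpinski [1], applied to the difference between a labeling and $z$. Fix a frame and a labeling $x'$ as in Lemma 3.4. Let $J'_\alpha$ be the set of vertices outside $X$ that have type $\alpha$ under $x'$. Let $\mathcal C$ be the set of conflicting ordered pairs of large types. Both members of such a pair are tense.

Let $\sigma_{uv}$ be the change in the cost of $(u,v)$ when the sign predicted by $z$ is reversed. Then $|\sigma_{uv}|\le w_{uv}\le\rho$ and $\sigma_{uu}=0$. Let $g_{v\alpha}$ be the cost of the pairs between $v$ and $X$ when $v$ has type $\alpha$. Let $F_0$ be the cost of the pairs inside $X$, plus the cost under $z$ of the pairs inside $V\setminus X$.

For large $\alpha$ and $v\in C_\alpha$, let $p_{v\alpha}$ indicate that $v$ has type $\alpha$. A labeling that fits the frame has cost

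$$F_0+\sum_{v,\alpha}g_{v\alpha}p_{v\alpha}+\sum_{(\alpha,\beta)\in\mathcal C}\ \sum_{u\in C_\alpha}p_{u\alpha}\sum_{v\in C_\beta}\sigma_{uv}p_{v\beta}.\tag{8}$$

Put $r=\lceil1024\rho k^4K^2h/\eta^2\rceil$. For each tense $\beta$, draw $r$ independent uniform vertices $v_1,\dots,v_r$ from $C_\beta$, and guess which of them lie in $J'_\beta$. There are at most $2^{k^2r}$ guesses in total. For the correct one, define

$$\theta_{u\beta}=\frac{|C_\beta|}r\sum_{i:\ v_i\in J'_\beta}\big(\sigma_{uv_i}+\eta|\sigma_{uv_i}|\big).$$

If $C_\beta$ is empty, put $\theta_{u\beta}=0$. We solve the linear program

$$\text{minimize}\quad F_0+\sum_{v,\alpha}g_{v\alpha}p_{v\alpha}+\sum_{(\alpha,\beta)\in\mathcal C}\ \sum_{u\in C_\alpha}\big(\theta_{u\beta}p_{u\alpha}+d_{u\alpha\beta}\big)\tag{9}$$

$$\text{subject to}\quad\sum_{\alpha:\ v\in C_\alpha}p_{v\alpha}=1,\qquad\forall v\in V\setminus X,\tag{10}$$

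$$d_{u\alpha\beta}\ge\sum_{v\in C_\beta}\sigma_{uv}p_{v\beta}-\theta_{u\beta},\qquad\forall(\alpha,\beta)\in\mathcal C,\ u\in C_\alpha,\tag{11}$$

$$p\ge0,\quad d\ge0.\tag{12}$$

Constraints (10) distribute each vertex among its candidate types. Constraints (11) charge for any amount by which an inner sum in (8) exceeds its estimate.

**Lemma 3.5.** *Every feasible solution of (9)–(12) can be rounded in polynomial time to a labeling whose cost is at most its objective value. For the correct guess, with probability at least $1/2$, the optimal value is at most $F(x')+8\eta W$.*

*Proof.* Since $0\le p_{u\alpha}\le1$, constraints (11) and (12) imply that (8) is at most (9). Since $\sigma_{uu}=0$, expression (8) is affine in the variables of any single vertex. We can therefore make the vertices integral one at a time without increasing it.

For the second assertion, put $S_{u\beta}=\sum_{v\in J'_\beta}\sigma_{uv}$. The labeling $x'$ gives a feasible solution of value $F(x')+Y$, where

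$$Y=\sum_{(\alpha,\beta)\in\mathcal C}\Big(\sum_{u\in J'_\alpha}(\theta_{u\beta}-S_{u\beta})+\sum_{u\in C_\alpha}(S_{u\beta}-\theta_{u\beta})_+\Big)\ge0.$$

The first inner sums have total expectation

$$\eta\sum_{(\alpha,\beta)\in\mathcal C}\ \sum_{u\in J'_\alpha,\ v\in J'_\beta}|\sigma_{uv}|\le\eta\big(F(z)+F(x')\big)\le3\eta W.$$

For the second inner sums, fix $u$ and $\beta$ with $C_\beta\ne\emptyset$. Let $v$ be uniform in $C_\beta$, and put

$$\zeta=\sigma_{uv}\mathbf 1[v\in J'_\beta],\qquad\xi=\zeta+\eta|\zeta|,\qquad\lambda=\eta/(4\rho).$$

Then $|\lambda\xi|\le1$ and $\xi^2\le4\rho|\zeta|$, so

$$\mathbb Ee^{-\lambda\xi}\le1-\lambda\mathbb E\xi+\lambda^2\mathbb E\xi^2\le1-\lambda\mathbb E\zeta\le e^{-\lambda S_{u\beta}/|C_\beta|}.$$

By independence, $\mathbb E\exp\big(\lambda r(S_{u\beta}-\theta_{u\beta})/|C_\beta|\big)\le1$. It follows that $\mathbb E(S_{u\beta}-\theta_{u\beta})_+\le4\rho|C_\beta|/(\eta r)$.

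Lemma 3.3 gives $|C_\alpha||C_\beta|\le256K^2hW$ for each of the at most $k^4$ pairs in $\mathcal C$. By the choice of $r$, the second inner sums have total expectation at most $\eta W$. Hence $\mathbb EY\le4\eta W$, and Markov's inequality completes the proof. $\square$

*Proof of Proposition 3.1.* Try every choice of the numbers $n_\alpha$, every frame from Lemma 3.4 and, with fresh samples, every guess in this subsection. Return the best rounded labeling. With probability at least $1/4$, its cost is at most $F(x)+10\eta W=F(x)+\varepsilon W/4$. The dominant factor in the running time is $2^{O(k^2r)}$. Since $K=O(\rho k^5/\varepsilon)$, we have $k^2r=O(\rho^3k^{16}\varepsilon^{-4}h)$. $\square$

## 4. Alternative models

### 4.1. Symmetric imbalance

The symmetric RCC problem of [9] requires the two blocks between any two clusters to have the same sign. For this problem, only holes that are empty in both directions matter.

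**Corollary 4.1.** *The guarantee and running time of Theorem 2.4 hold for the symmetric RCC problem, and for correlation clustering with at most $k$ clusters, given any $h$ such that every two disjoint sets of $h$ vertices are joined by an arc in at least one direction.*

*Proof.* Both problems minimize $F_M$ over a set of symmetric image matrices. Replace $w^\pm_{uv}$ by $w^\pm_{uv}+w^\pm_{vu}$. For symmetric $M$, this doubles $F_M$. The new instance has weights in $[1,2\rho]$ and no hole of order $h$. Apply Theorem 2.4 to each matrix. $\square$

### 4.2. Mediation groups

Figueiredo and Moura [9, Section 5] suggest models with several mediation groups, in which violations inside these groups are charged rather than forbidden. Suppose that negative arcs between a mediation group and the other clusters are charged as well. Such a model is an instance of Problem 2.3. A mediator label has positive off-diagonal entries, and its diagonal entry specifies positive or negative mediation. Theorem 2.4 therefore applies to any fixed numbers of factions and mediation groups. It does not cover the two mediation problems with hard constraints defined in [9, Section 4.2].

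### 4.3. Random networks with arbitrary signs

Let $\mathcal D(n,p)$ be the random digraph in which each ordered pair of distinct vertices is an arc independently with probability $p$.

**Corollary 4.2.** *Fix $k$, $\rho$ and $\varepsilon$. With probability at least $1-1/n$, a digraph $D_0\sim\mathcal D(n,p)$ has the following property. On every signed digraph $D$ obtained from $D_0$ by adding any arcs and choosing any signs and any weights in $[1,\rho]$, the algorithm of Theorem 2.4 with $h=\lceil3p^{-1}\ln n\rceil$ achieves its guarantee in time $n^{O(1/p)}|D|^{O(1)}$.*

*Proof.* The probability that $D_0$ has a hole of order $h$ is at most $n^{2h}e^{-ph^2}\le n^{-h}$. $\square$

Taking $p=1/2$ gives a polynomial-time scheme for all signings of almost every digraph. For sparse random digraphs, the exponent is nearly optimal even when no arcs are added. The proof is in Appendix A.

**Theorem 4.3.** *Assume the randomized ETH. Fix a rational $0<a<1$ and put $p=1/\lceil n^a\rceil$. There is no randomized algorithm running in time $2^{o(n^a/\log^2n)}$ that, for all large $n$ and with probability at least $1/2$ over $D_0\sim\mathcal D(n,p)$, achieves a finite ratio for the RCC problem with $k=4$ on every unit-weight signing of $D_0$.*

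## 5. Concluding remarks

For a fixed number of clusters and a fixed range of weights, relaxed imbalance can be approximated arbitrarily well in time exponential only in the order of the largest hole. Under the randomized ETH, this dependence is optimal.

Some restriction on the weights is necessary. Give the arcs in Lemma 2.5 weight $n^3$, and fill the missing pairs with arcs of weight one. The digraph becomes complete, yet it is NP-hard to distinguish an optimum of at most $n^2$ from one of at least $n^3$.

The constants in our algorithm are too large for it to compete with the methods of [4, 9] on their benchmarks, and we report no experiments. It would be useful to reduce the dependence on $k$ and $\varepsilon$, and to remove the randomization. Another question is whether, for fixed $k$, $\rho$ and $\varepsilon$, $O(h)$ rounds of a lift-and-project procedure reduce the integrality gap of a natural RCC formulation to $1+\varepsilon$.

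## Appendix A

*Proof of Lemma 2.5.* Let $(S,T)$ be the hole. Identify the vertex set of $G$ with a subset $U\subseteq S$. Name the vertices of $T$ as $t_{uv}$, with one vertex for each ordered pair of adjacent vertices of $G$.

From $U$ to $T$, include only the positive arcs $(u,t_{uv})$ and the negative arcs $(v,t_{uv})$. Make every ordered pair of distinct vertices outside $U\times T$ an arc. Such an arc is positive if its tail lies in $U$, and negative otherwise. The resulting digraph $D$ contains $D_0$. All its missing pairs lie in $U\times T$, so $h(D)\le2e+1$.

Suppose that $G$ has a proper coloring with colors $1,2,3$. Partition $U$ by color. Put $t_{uv}$ in cluster $3+i$, where $i$ is the color of $u$, and put all remaining vertices in cluster $7$. For $i,j\le3$, the arcs from cluster $i$ to cluster $3+j$ are positive if $i=j$ and negative otherwise. Every other block also has a single sign. Thus $\mathrm{RCC}(D,7)=0$.

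Conversely, consider a labeling of cost zero for some image matrix of order seven. No cluster contains both a vertex $u\in U$ and a vertex $v\notin U$, because their arcs to another vertex of $U$ have opposite signs. Adjacent vertices $u,v$ of $G$ lie in different clusters, because of their arcs to $t_{uv}$. If at most three clusters meet $U$, then $G$ is 3-colorable.

Otherwise, at most three clusters meet $V\setminus U$. For $u\in U$, let $\Pi(u)$ be the set of those clusters toward which the label of $u$ has a positive entry. For an edge $uv$, the cluster of $t_{uv}$ lies in $\Pi(u)\setminus\Pi(v)$, and that of $t_{vu}$ lies in $\Pi(v)\setminus\Pi(u)$. So $\Pi(u)$ and $\Pi(v)$ are incomparable. The subsets of a three-element set can be partitioned into three chains. Coloring $u$ by the chain containing $\Pi(u)$ gives a proper 3-coloring. $\square$

For the second reduction we use a theorem of Korhonen and Lokshtanov [17, Theorem 1.1]. It gives a randomized polynomial-time algorithm that, for graphs $G_0$ and $G_1$, returns either an induced minor model of $G_1$ in $G_0$ or a balanced separator of $G_0$ of size

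$$O\Big(\log|V(G_0)|\cdot\sqrt{|V(G_1)|+|E(G_1)|}\cdot\sqrt{|E(G_0)|}\Big).$$

An induced minor model consists of disjoint connected vertex sets, one for each vertex of $G_1$, with two sets adjacent exactly when the corresponding vertices are. A separator is balanced if its removal leaves components with at most $2|V(G_0)|/3$ vertices.

*Proof of Theorem 4.3.* Let $G$ have $e$ edges and no isolated vertices, with $e$ large. For a sufficiently small constant $c>0$, choose $n$ with $e\le cn^a/\log^2n=O(e)$. Then $n$ is polynomial in $e$. Draw $D_0\sim\mathcal D(n,p)$. Fix a set $V_0$ of $n_0=1000/p$ vertices, let $G_0$ be the undirected graph that $D_0$ induces on it, and put $h=\lceil3p^{-1}\ln n\rceil=o(n)$.

The following properties hold with probability $1-o(1)$.

1. We have $h(D_0)\le h$, and $G_0$ has $O(n_0)$ edges. These follow from the proof of Corollary 4.2 and from Chernoff's bound.
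2. Any two disjoint sets of at least $n_0/10$ vertices of $G_0$ are adjacent. The probability of failure is at most $3^{n_0}e^{-pn_0^2/100}=o(1)$.
3. At least $32h$ vertices outside $V_0$ have no arc to or from $V_0$. Each has this property independently with probability $(1-p)^{2n_0}=\Omega(1)$.

By property 2, $G_0$ has no balanced separator of size at most $n_0/10$, since the remaining components could be grouped into two sets of at least $n_0/10$ vertices. Let $G_1$ be obtained by attaching a pendant vertex to each vertex of $G$. For small enough $c$, the algorithm of [17] must return a model of $G_1$. Merge the set of each pendant vertex with that of its neighbor. We obtain disjoint connected sets $V_u$, for $u\in V(G)$, with $|V_u|\ge2$. Two of them are adjacent exactly when the corresponding vertices of $G$ are.

Choose disjoint sets $B_1,\dots,B_4$ of $8h$ vertices each from those in property 3. Make an arc positive if both its ends lie in the same $V_u$, or in the same $B_i$ with $i\le3$. Make every other arc negative, and call the result $D$. Let $M^*(i,j)=+$ exactly when $i=j\le3$.

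If $G$ is 3-colorable, label $V_u$ with the color of $u$, label $B_i$ with $i$, and give all other vertices label $4$. This labeling has cost zero for $M^*$.

Conversely, suppose that a labeling has cost zero for some image matrix $M$ of order four. Each $B_i$ contains a set $B'_i$ of $2h$ vertices with a common label $\lambda_i$. By property 1, there is an arc from $B'_i$ to $B'_j$ for all $i$ and $j$, including $i=j$. Thus $M(\lambda_i,\lambda_j)=M^*(i,j)$. The rows of $M^*$ are distinct, so the $\lambda_i$ are distinct, and we may assume $M=M^*$. The positive arcs now force each $V_u$ to have a single label in $\{1,2,3\}$. The negative arcs make these labels a proper coloring of $G$.

Hence, with probability $1-o(1)$, $\mathrm{RCC}(D,4)=0$ exactly when $G$ is 3-colorable. A constant number of independent trials with the supposed algorithm would decide 3-colorability with bounded error in time $2^{o(e)}$, contradicting the randomized ETH. $\square$
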